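# A concavity dichotomy for full-Newton path-following in weighted linear complementarity problems with Minkowski matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Every algebraic equivalent transformation (AET) function $\varphi$ defines a path from a strictly feasible point $(x^0,s^0)$ to the solution of a weighted linear complementarity problem with a $P$-matrix and weights $\omega>0$. The usual weighted central path is the case $\varphi(t)=t$. For Minkowski matrices and $\varphi\in C^3$, we determine which of these paths can always be followed in polynomially many full-Newton steps. If $t\mapsto\varphi(t^2)$ is concave, a corrector-predictor algorithm needs $O(n\log B+\log\log(1/\varepsilon))$ iterations, whatever the handicap. Here $\log B$ is polynomial in the input length. For every other $\varphi$, there are instances with $\log B=O(n)$ that require $\Omega(2^{n/2})$ steps. This lower bound applies to methods that stay in a fixed wide neighborhood and take full-Newton steps toward adaptively chosen points of the path, possibly alternating with tangent predictor steps. Under the starting condition $x^0s^0\ge\omega$, the polynomial bound holds for every $\varphi$.

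## 1 Introduction and Motivation

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\omega\in\mathbb R^n_{++}$, the Weighted Linear Complementarity Problem (WLCP) asks for $x,s$ with

$$xs=\omega,\qquad s=Mx+q,\qquad x,s\ge0. \tag{1}$$

Operations on vectors are componentwise, and $e$ is the all-ones vector. Following Potra [17, 18], many interior-point algorithms (IPAs) for (1) start at a strictly feasible $(x^0,s^0)$ and use the targets

$$\omega(\mu)=\mu x^0s^0+(1-\mu)\omega,\qquad \mu\in[0,1]. \tag{2}$$

Chi, Yang and Chen [4] combine (2) with the AET function $t^2+\sqrt t$, taken from the class of Illés, Rigó and Török [10]. Their analysis assumes $x^0s^0\ge\omega$. One of their test matrices is Csizmadia's, which has $1$ on the diagonal, $-1$ below it and $0$ above it. Its handicap $\kappa$ is exponential in $n$ [7], yet few iterations are observed. It is a *Minkowski matrix*, that is, a $P$-matrix with nonpositive off-diagonal entries.

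In [4] the AET changes the search direction but not the path (2), and $x^0s^0\ge\omega$ looks like a technical convenience. This suggests a question. *Suppose that the AET is applied to the path itself. Which functions give a path that can be followed quickly on Minkowski matrices, and does the starting condition matter?*

We answer it for $C^3$ functions, in terms of $\psi(t)=\varphi(t^2)$.

- If $\psi$ is concave, or if $x^0s^0\ge\omega$, polynomially many full-Newton steps suffice (Theorem 1).
- If $\psi$ is not concave, there are instances on which every full-Newton method in the sense of Definition 2 needs $\Omega(2^{n/2})$ steps (Theorem 2). For the path (2), it is enough that $x^0s^0\ge\omega$ fails in one coordinate, by an arbitrarily small fixed proportion.
- Within the class of [10], only the functions $a\sqrt t+b$ have concave $\psi$ (Proposition 1).

| $\varphi(t)$ defining the path | $\psi(t)$ | Start with $x^0s^0\ge\omega$ | Arbitrary start |
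|---|---|---|---|
| $\sqrt t$ [6] | $t$ | polynomial | polynomial |
| $\frac{\sqrt t}{2(1+\sqrt t)}$ [13] | $\frac{t}{2(1+t)}$ | polynomial | polynomial |
| $\log t$ | $2\log t$ | polynomial | polynomial |
| $t$, the path (2) | $t^2$ | polynomial | exponential |
| $t-\sqrt t$ | $t^2-t$ | polynomial | exponential |
| $t^2+\sqrt t$ [4, 10] | $t^4+t$ | polynomial | exponential |

Table 1: Worst-case number of full-Newton steps on Minkowski matrices

The classical iteration bounds for $P_*(\kappa)$-problems are linear in $\kappa$ [14, 18]. Ma, Végh and Vladu [15] recently reduced this to $\sqrt{1+\kappa}$ for LCPs, which is still exponential on Csizmadia's matrix. E.-Nagy and Végh [8] reduce the handicap by rescaling rows, but in a WLCP this rescales the weights as well. Our upper bound does not involve $\kappa$ and is logarithmic in the weights.

Polynomial solvability itself is not new for Minkowski matrices. Their LCPs have least-element solutions [5], simple principal pivoting takes linearly many steps [9], and (1) can be written as a second-order cone program. Theorem 2 shows that the standard path can be exponentially costly even on this easy class.

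The exponential lower bounds in [1, 21] show that every polygonal curve in a wide neighborhood of the central path has many pieces. That argument is unavailable here, since the neighborhood of our long path can contain a short one. We show instead that full-Newton steps cannot leave an exponentially thin corridor around the long path.

Several ingredients come from earlier work. Square roots of weights are the coordinates of target-following methods [11, 16], and our search direction is Darvay's [6]. Controlling Newton's method through products of entries of the inverse Newton matrix is an idea of [15]. We use the path-product inequality [12] for this purpose. Repeated folding, and its relation to conics, appears in [2, 19, 20]. Our construction has to realize the folding with nonnegative coefficients only.

## 2 Weighted Paths for Minkowski Matrices

### 2.1 Weighted Centers

Throughout, $M$ is a Minkowski matrix. Such matrices have nonnegative inverses. The class is closed under taking principal submatrices, positive diagonal scaling, and adding nonnegative diagonal matrices [5, Section 3.11]. Let

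$$\mathcal F^0=\{z=(x,s):\ s=Mx+q,\ x>0,\ s>0\}.$$

Since $M$ is a $P$-matrix, each $u>0$ determines a unique center $z(u)=(x(u),s(u))\in\mathcal F^0$ with $xs=u^2$ [3, Section 7]. It depends smoothly on $u$ by the implicit function theorem.

In Sections 2–5, $\|\cdot\|$ is the $\ell_1$-norm. For $z,z'\in\mathcal F^0$, with $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$, put

$$K_z=(I+S^{-1}MX)^{-1},\qquad D(z,z')=\|\log(x'/x)\|+\|\log(s'/s)\|.$$

Inequalities between matrices are entrywise.

**Lemma 1** *Let $K=K_z$.*

*(a) We have $K\ge0$ and $K\operatorname{diag}(y)K\le\|y\|K$ for $y\ge0$. In particular, $K(Ky)^2\le\|Ky\|\,Ky$ for $y\ge0$.*

*(b) If $D(z,z')\le1/4$, then $K_{z'}\le2K$.*

*Proof.* (a) Both $N=S^{-1}MX$ and $A=I+N$ are Minkowski matrices, so $K\ge0$. Let $A_{(j)}$ be $A$ without row and column $j$. Subtracting $1$ from $A_{jj}$ leaves a Minkowski matrix with determinant $\det A-\det A_{(j)}$. Hence $0<K_{jj}=\det A_{(j)}/\det A<1$.

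The entries of $A_{(j)}^{-1}$ are $K_{ik}-K_{ij}K_{jk}/K_{jj}$, and they are nonnegative. Thus $K_{ij}K_{jk}\le K_{ik}$, which also holds when $j\in\{i,k\}$. Multiply by $y_j$ and sum over $j$.

(b) Let $D=D(z,z')$, $y=e-(s'/s)(x/x')$ and $Y=\operatorname{diag}(y)$. Then $\|y\|\le\exp(D)-1$ and

$$K_{z'}=\operatorname{diag}(x/x')\,(A-Y)^{-1}\operatorname{diag}(s'/s).$$

By (a), the series $(A-Y)^{-1}=\sum_{j\ge0}(KY)^jK$ converges and is at most $K/(1-\|y\|)$. Therefore $K_{z'}\le\frac{\exp(D)}{2-\exp(D)}K\le2K$. □

For $z\in\mathcal F^0$ and $z'=z(u')$, define

$$a'=\frac{x'}x-e,\qquad b'=\frac{s'}s-e,\qquad r(z,z')=\left(\sqrt{e+a'}-\sqrt{e+b'}\right)^2 .$$

Feasibility gives $b'=S^{-1}MXa'$, that is, $a'=K_z(a'+b')$. Expanding the square yields

$$a'+b'=d+r(z,z'),\qquad a'=K_zd+K_zr(z,z'),\qquad\text{where } d=2\left(\frac{u'}{\sqrt{xs}}-e\right). \tag{3}$$

**Lemma 2** *Each component of $x(u)$ is convex and nondecreasing in $u$.*

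*Proof.* With $z=z(u)$, (3) gives $x(u')\ge x(u)+2XK_z(u'/u-e)$ for all $u'>0$. So at every $u$, each component has a supporting affine minorant with nonnegative coefficients. □

### 2.2 The Path of an AET Function

An *AET function* is here a $C^3$ function $\varphi:(\xi^2,\infty)\to\mathbb R$ with $\varphi'>0$, where $0\le\xi<1$. We write $\psi(t)=\varphi(t^2)$ for $t>\xi$.

**Definition 1** Let $z^0\in\mathcal F^0$ satisfy $x^0s^0>\xi^2\omega$. Define $\omega(\mu)$ and $u(\mu)=\sqrt{\omega(\mu)}$ by

$$\varphi\left(\frac{\omega(\mu)}\omega\right)=\mu\,\varphi\left(\frac{x^0s^0}{\omega}\right)+(1-\mu)\varphi(e),\qquad\mu\in[0,1]. \tag{4}$$

The *$\varphi$-path* is $\mu\mapsto z(u(\mu))$. Its *length* $\mathcal L$ is measured in the metric $D$. Thus $\mathcal L$ is the sum of the total variations of all $\log x_i$ and $\log s_i$.

For $\varphi(t)=t$, (4) is (2). In general, differentiating (4) gives

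$$-\mu\,(s\dot x+x\dot s)=\omega\,\frac{\varphi(e)-\varphi(xs/\omega)}{\varphi'(xs/\omega)} .$$

Hence the $\varphi$-path is the trajectory of the AET search direction aimed at $\omega$.

Each $u_i(\mu)$ is monotone. If $\psi$ is concave, then $\psi^{-1}$ is convex, and so is each $u_i(\mu)$.

Let $f(t)=2(\psi(1)-\psi(t))/\psi'(t)$. Every function in the class of [10] satisfies

$$1-t^2\le tf(t)+f(t)^2/4\qquad(t>\xi), \tag{5}$$

by [10, Proposition 2.1]. This is part of condition AET(3) in [4].

**Proposition 1** *If $\psi$ is concave and (5) holds, then $\varphi(t)=a\sqrt t+b$ for some constants $a>0$ and $b$.*

*Proof.* Inequality (5) says that $|t+f(t)/2|\ge1$. The function $t+f(t)/2$ is continuous and equals $1$ at $t=1$, so $f(t)\ge2(1-t)$. Concavity gives the reverse inequality. Hence $\psi(1)=\psi(t)+\psi'(t)(1-t)$, and differentiation shows that $\psi''=0$. □

## 3 Corrector-Predictor Algorithm

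### 3.1 Search Direction and Proximity Measure

Whatever the path, we use the direction of [6]. A *full step* from $z\in\mathcal F^0$ toward $u>0$ leads to $z_+=(x+\Delta x,s+\Delta s)$, where

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=2\left(u\sqrt{xs}-xs\right).$$

In terms of $a=\Delta x/x$ and $b=\Delta s/s$, this reads

$$d=2\left(\frac u{\sqrt{xs}}-e\right),\qquad a=K_zd,\qquad b=d-a. \tag{6}$$

The step leaves a residual of order $(a-b)^2$, which $K_z$ may amplify exponentially. We therefore include the amplified residual in the proximity measure:

$$\delta(z,u)=\sigma+\pi,\qquad \sigma=\|a\|+\|b\|,\qquad \pi=\|K_z(a-b)^2\|.$$

Note that $\|u/\sqrt{xs}-e\|\le\delta(z,u)/2$.

### 3.2 The Algorithm

> **Algorithm 1**
>
> **Input:** $z^0$ and $u(\cdot)$ as in Definition 1, an accuracy $\varepsilon\in(0,10^{-2}]$, and $\tau=10^{-5}$.
>
> Set $z:=z^0$ and $\mu:=1$. While $\delta(z,\sqrt\omega)>\varepsilon$, repeat:
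>
> 1. *Corrector step.* Take a full step toward $u(\mu)$.
> 2. *Target update.* If $\delta(z,u(0))\le\tau$, set $\mu_+:=0$. Otherwise choose any $\mu_+\in(0,\mu)$ with $\tau/2\le\delta(z,u(\mu_+))\le\tau$.
> 3. *Predictor step.* Take a full step toward $u(\mu_+)$ and set $\mu:=\mu_+$.

An iteration uses two matrix factorizations. The update is a one-dimensional search, for example by bisection, in which all trials share one factorization. We count iterations, and we have not optimized the constants.

## 4 Analysis of the Algorithm

### 4.1 The Corrector Step

The next lemma gives a region of quadratic convergence whose size, measured by $\delta$, depends on neither $n$ nor $\kappa$.

**Lemma 3** *Let $\delta=\delta(z,u)\le1/100$. Let $z_1,z_2,\dots$ be obtained from $z_0=z$ by repeated full steps toward $u$. Then all $z_j$ lie in $\mathcal F^0$, and*

$$\delta(z_j,u)\le(6\delta)^{2^{j-1}}\quad(j\ge1),\qquad D(z,z(u))\le4\delta .$$

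*Proof.* Consider one step with $\sigma\le1/10$, and mark the quantities at $z_+$ by a subscript $+$. We have $z_+\in\mathcal F^0$ and $D(z,z_+)\le\sigma/0.9$, so $K_+\le2K$ by Lemma 1. Moreover,

$$\frac{u^2}{x_+s_+}=\frac{(e+d/2)^2}{(e+a)(e+b)}=e+\frac{(a-b)^2}{4(e+a)(e+b)} .$$

Since $\sqrt{1+t}\le1+t/2$, it follows that $0\le d_+\le(a-b)^2/2$. Hence $a_+=K_+d_+\ge0$, $\|a_+\|\le\pi$ and $\|d_+\|\le\sigma^2$.

Put $\nu=2\pi+\sigma^2$. Then $\sigma_+\le2\|a_+\|+\|d_+\|\le\nu$. Also,

$$(a_+-b_+)^2=(2a_+-d_+)^2\le4a_+^2+d_+^2 .$$

Lemma 1(a) gives $K_+a_+^2\le\|a_+\|a_+$, and clearly $K_+d_+^2\le\|d_+\|a_+$. Therefore

$$\sigma_+\le\nu,\qquad\pi_+\le\nu^2,\qquad\nu_+\le3\nu^2 .$$

Initially $\nu_0\le2\delta$. By induction, all steps satisfy $\sigma_j\le1/10$ and $3\nu_j\le(6\delta)^{2^j}$. The first estimate follows from $\delta(z_j,u)\le\nu_{j-1}+\nu_{j-1}^2$.

Finally, $\sum_j\sigma_j\le\delta+2\delta/(1-6\delta)\le3.2\delta$. So $z_j$ converges to a point of $\mathcal F^0$ within distance $4\delta$ of $z$. At that point $d=0$, so it is $z(u)$. □

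### 4.2 The Predictor Step

We now bound the effect of changing the target. The shape of the path enters through a midpoint inequality.

**Lemma 4** *Let $\eta\le1/500$ and $\delta(z,u)\le\eta$. Suppose that $u',\bar u>0$ satisfy*

$$2\bar u\le u+u',\qquad D(z(u),z(\bar u))+D(z(\bar u),z(u'))\le\eta .$$

*Then $\delta(z,u')\le700\eta$.*

*Proof.* Write $z^c=z(u)$, $\bar z=z(\bar u)$, $z'=z(u')$ and $K=K_z$. By Lemma 3, $D(z,z^c)\le4\eta$. Hence all four points are within distance $5\eta$ of one another.

For two points define $g(z,z')=\log(x'/s')-\log(x/s)$, which is additive along a chain of points. We have $r=4\sqrt{(e+a')(e+b')}\,\sinh^2(g/4)$. Thus, for any two of our four points,

$$g^2/5\le r\le g^2/3. \tag{7}$$

First apply (3) to the pair $z,z^c$. It gives

$$\|Kr(z,z^c)\|\le\|x^c/x-e\|+\delta(z,u)\le6\eta,$$

and so $\|Kg(z,z^c)^2\|\le30\eta$.

Next apply (3) to the pairs $\bar z,z^c$ and $\bar z,z'$, and add the results. The two vectors $d$ have a nonnegative sum, because $u+u'\ge2\bar u$. Therefore

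$$0\le K_{\bar z}\big(r(\bar z,z^c)+r(\bar z,z')\big)\le(x^c/\bar x-e)+(x'/\bar x-e).$$

The right side has norm at most $2\eta$. Using (7), $K\le2K_{\bar z}$ and $(g_1+g_2)^2\le2g_1^2+2g_2^2$, we obtain $\|Kg(z^c,z')^2\|\le40\eta$.

Combining the two estimates gives $\|Kg(z,z')^2\|\le140\eta$. For the pair $z,z'$ we thus have

$$\|Kr\|\le50\eta,\qquad\|r\|\le\eta,\qquad\|a'\|+\|b'\|\le6\eta .$$

By (3) and (6), the step from $z$ toward $u'$ has $a=a'-Kr$ and $b=b'-r+Kr$. Hence $\sigma\le107\eta$.

Finally, $(a'-b')^2=r\,(\sqrt{e+a'}+\sqrt{e+b'})^2\le5r$, so

$$(a-b)^2\le10r+2r^2+8(Kr)^2 .$$

Lemma 1(a) now gives $\pi\le(10+2\eta+400\eta)\,50\eta\le550\eta$. □

## 5 Iteration Bound of the Algorithm

Let $(x^*,s^*)$ solve (1). Put $\bar x=\max(x^0,x^*)$ and

$$B=\max_i\frac{\bar x_i\,(M_{ii}\bar x_i+q_i)}{\min(\omega_i,\,x_i^0s_i^0)} .$$

The vector $\tilde x=e+M^{-1}(|q|+|Me|+\omega)$ satisfies $\tilde x\ge e$ and $M\tilde x+q\ge\omega$. Lemma 2 then gives $x^*\le\tilde x$. So, for rational data, $\log B$ is polynomial in the encoding length of $(M,q,\omega,x^0)$.

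**Lemma 5** *If $\psi$ is concave or $x^0s^0\ge\omega$, then $\mathcal L\le5n\log B$.*

*Proof.* By Lemma 2, each $x_i(u(\mu))$ is convex in $\mu$ in the first case and nondecreasing in the second. In both cases it has at most two monotone pieces and is at most $\bar x_i$.

The off-diagonal entries of $M$ are nonpositive, so $s_i\le M_{ii}\bar x_i+q_i$ along the path. Hence $x_i=\omega_i(\mu)/s_i\ge\bar x_i/B$, and $\log x_i$ has variation at most $2\log B$. The same bounds show that the monotone function $\log\omega_i(\mu)$ has variation at most $\log B$. So $\log s_i$ has variation at most $3\log B$. □

**Theorem 1** *Let $M$ be a Minkowski matrix and $\omega>0$. Suppose that $\psi$ is concave or that $x^0s^0\ge\omega$. Then Algorithm 1 is well defined, its iterates are strictly feasible, and it stops after*

$$O\left(\mathcal L+\log\log\frac1\varepsilon\right)=O\left(n\log B+\log\log\frac1\varepsilon\right)$$

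*iterations. The implied constants are absolute.*

*Proof.* Let $\eta=\tau/2000$. We claim that $\delta(z,u(\mu))\le\eta$ after each corrector step. This is clear in the first iteration. Whenever it holds, a suitable $\mu_+$ exists by continuity. The predictor step and the next corrector step both aim at $u(\mu_+)$. By Lemma 3 they are strictly feasible and reduce the proximity to at most $36\tau^2\le\eta$. This proves the claim.

Consider an iteration with $\mu_+>0$. There is $\bar\mu\in[\mu_+,\mu]$ with

$$2u(\bar\mu)\le u(\mu)+u(\mu_+).$$

Indeed, take the midpoint if $\psi$ is concave, and $\bar\mu=\mu_+$ if $x^0s^0\ge\omega$.

If the arc between $\mu_+$ and $\mu$ had length at most $\eta$, Lemma 4 would give $\delta(z,u(\mu_+))\le700\eta<\tau/2$. This contradicts the choice of $\mu_+$. So there are at most $\mathcal L/\eta$ such iterations.

Once $\mu_+=0$, Lemma 3 gives termination within $O(\log\log(1/\varepsilon))$ further iterations. Lemma 5 completes the proof. □

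For example, take Csizmadia's matrix with $x^0=e/20$, $s^0=30e$ and $0<\omega\le e$, as in [4, Problem 2]. Then $\bar x=x^0$ and $B\le(3/2+n/400)/\min\omega$. Algorithm 1 therefore follows (2) in $O(n\log(n/\min\omega)+\log\log(1/\varepsilon))$ iterations.

## 6 An Exponential Lower Bound

### 6.1 The Methods Covered

**Definition 2** Let $R\ge2$. An *$R$-tracking sequence* for the $\varphi$-path consists of points $z^j\in\mathcal F^0$, starting at $z^0$, and parameters $1=\mu_0\ge\mu_1\ge\dots\ge0$ such that

$$R^{-1}\omega(\mu_j)\le x^js^j\le R\,\omega(\mu_j).$$

Put $\theta_j=\mu_j-\mu_{j+1}$ and $\rho^j=s^j(x^{j+1}-x^j)+x^j(s^{j+1}-s^j)$. Each step must be of one of two types.

- **(N)** $\rho^j=\lambda\,(\omega(\mu_{j+1})-x^js^j)$ for a vector $\lambda>0$ with $|\log\lambda|\le R\,|\log(x^js^j/\omega(\mu_{j+1}))|$.
- **(P)** $|\rho^j+\theta_j\omega'(\mu_j)|\le R\,|x^js^j-\omega(\mu_j)|$.

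Of any two consecutive steps, at least one must be of type (N).

The parameters may be chosen by any rule, and they may be repeated.

By the mean value theorem, the full-Newton step of an AET function $\tilde\varphi$ is of type (N) whenever $|t\tilde\varphi''(t)/\tilde\varphi'(t)|\le R$ on the relevant range. The function $\tilde\varphi$ need not be the one that defines the path. For $t$, $\sqrt t$, $t^2+\sqrt t$ and $\sqrt t/(2(1+\sqrt t))$, the condition holds on $(0,\infty)$ with $R=2$. In particular, Algorithm 1 generates a $2$-tracking sequence.

Type (P) covers tangent predictors, such as $\rho^j=(\theta_j/\mu_j)(\omega-x^js^j)$ on the path (2). The definition does not cover general damped Newton steps. Nor does it cover the predictor of [4], which points toward $xs=0$ rather than along (2).

### 6.2 A Monotone Convex Folding Map

In this section $\|\cdot\|$ and $\operatorname{dist}$ refer to the maximum norm, and $[t]_+=\max(t,0)$. Define

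$$\Phi(F,G)=\big([4F+1]_++[4G+1]_+-1,\ \ 2F+2G+1\big),$$

$$\gamma(y)=\big(-y^2,\,-(1-y)^2\big),\qquad\Gamma=\gamma([0,1]),\qquad T(y)=1-|2y-1| .$$

The map $\Phi$ is nondecreasing, convex and $8$-Lipschitz. Substitution shows that it acts on the parabolic arc $\Gamma$ as the tent map:

$$\Phi(\gamma(y))=\gamma(T(y))\qquad(0\le y\le1).$$

Every point $(F,G)$ can be written uniquely as $\gamma(y)+w(1,1)$, with $y=(G-F+1)/2$ and $w=F+y^2$. Also $\|\gamma(y)-\gamma(y')\|\ge|y-y'|$.

We need the fact that $\Phi^m$ magnifies $w$ by a factor of order $4^m$. The Lipschitz bound $8^m$ would be too weak.

**Lemma 6** *Let $P=\gamma(y)+w(1,1)$ with $y\in[0,1]$ and $4^m|w|\le1/100$. Then*

$$\|\Phi^m(P)-\gamma(T^my)\|\le2\cdot4^m|w|,\qquad\operatorname{dist}(\Phi^m(P),\Gamma)\ge\tfrac14\,4^m|w| .$$

*Proof.* Assume $w\ne0$. Put $y_l=T^ly$ and write $\Phi^l(P)=\gamma(y_l)+4^lw\,(f_l,g_l)$. Then $f_0=g_0=1$ and $g_{l+1}=(f_l+g_l)/2$.

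Call a level $l\le m$ *irregular* if $|1-2y_l|\le8\cdot4^l|w|$. If $l$ is irregular, then $y_{l+1}\ge0.92$, and

$$y_{l'}\le2^{l'-l-1}\cdot8\cdot4^l|w|\le0.08\qquad(l+2\le l'\le m).$$

So at most one level is irregular.

At $\gamma(y_l)$, the numbers $4F+1$ and $4G+1$ equal $(1-2y_l)(1+2y_l)$ and $(2y_l-1)(3-2y_l)$. At a regular level with $f_l,g_l\in[0,2]$, the perturbation changes neither sign. Then $f_{l+1}=f_l$ if $y_l<1/2$, and $f_{l+1}=g_l$ if $y_l>1/2$.

It follows that $f=g=1$ up to and including the irregular level $l$, if there is one. At level $l+1$ we have $f\in[0,2]$ and $g=1$. Since $y_{l+1}>1/2$, both numbers lie in $[1/2,3/2]$ at all levels from $l+2$ to $m+1$. This proves the first inequality. It also shows that $f_p,g_p\ge1/2$ for some $p\in\{m,m+1\}$.

The difference of two points of $\Gamma$ has one nonnegative and one nonpositive coordinate. Hence $\operatorname{dist}(\Phi^p(P),\Gamma)\ge4^p|w|/2$. The second inequality follows, because $\Phi$ is $8$-Lipschitz and maps $\Gamma$ into itself. □

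### 6.3 The Instances

Suppose that $\psi$ is not concave. The first two rows of the instance are

$$s_i=x_i,\qquad\omega_i=1,\qquad x_i^0=v_i\qquad(i=1,2).$$

On the path we have $x_i=u_i(\mu)$. For $v_i\neq1$, differentiating (4) twice gives

$$\beta:=-\frac12\sum_{i=1}^2\frac{u_i''(1)}{|u_i'(1)|}=\frac12\sum_{i=1}^2\frac{\psi''(v_i)\,|\psi(v_i)-\psi(1)|}{\psi'(v_i)^2}.$$

We fix $v_1>1>v_2$ with $\beta>0$. To do so, take one of them where $\psi''>0$, and the other on the opposite side of $1$ and sufficiently close to $1$.

Let $m\ge2$ and $k$ be integers, where $k$ is a large constant to be fixed later. Put

$$\alpha=2^{-m}/k,\qquad h=\alpha^2,\qquad\zeta=8^{-m}/k^2 .$$

Until $k$ is fixed, the constants $C,C_0,C_1,\dots$ and those in $O(\cdot)$ depend only on $\varphi,v_1,v_2,R$.

Define the following affine functions of $\hat x=(x_1,x_2)$:

$$A_i=\frac{x_i-v_i}{h\,|u_i'(1)|},\qquad Q=\frac{A_1+A_2}{\beta h},\qquad P_0=(F_0,G_0)=\left(Q+A_1-\tfrac14,\ Q+A_2-\tfrac14\right).$$

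Their linear coefficients are nonnegative. At the point of the path with $\mu=1-ht$, $0\le t\le1/4$, Taylor's formula gives $A_1=-t+O(h)$, $A_2=t+O(h)$ and $Q=-t^2+O(h)$. Thus

$$P_0=\gamma(1/2+t)+O(\alpha^2). \tag{8}$$

We also have $G_0-F_0=A_2-A_1$ and $F_0+G_0+\frac12=(1+\frac2{\beta h})(A_1+A_2)$. So increments satisfy

$$\|\Delta P_0\|\le Ch^{-2}\|\Delta\hat x\|,\qquad\|\Delta\hat x\|\le Ch\|\Delta P_0\| . \tag{9}$$

Every further row is a *gate*

$$s_i=x_i-\ell_i,\qquad\omega_i=\zeta^2,$$

whose input $\ell_i$ is an affine function of $x_1,\dots,x_{i-1}$ with nonnegative linear coefficients. There are two groups of gates.

1. For $l=0,\dots,m-1$, add two gates with inputs $4F_l+1$ and $4G_l+1$. If $x_i,x_{i+1}$ are their variables, set
$$P_{l+1}=(F_{l+1},G_{l+1})=(x_i+x_{i+1}-1,\ 2F_l+2G_l+1).$$
2. For each integer $p\in[-2k,k]$, add two *detector* gates with inputs $F_m-p/k$ and $G_m-p/k$.

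The resulting matrix has order $n=2m+6k+4$. It is unit lower triangular with nonpositive off-diagonal entries, so it is a Minkowski matrix. For $i\ge3$, define $x_i^0,s_i^0>0$ successively by the gate equation and $x_i^0s_i^0=\zeta^2$. Then $\omega_i(\mu)=\zeta^2$ for all $\mu$.

### 6.4 Confinement of the Iterates

Fix an $R$-tracking sequence for this instance. Put

$$t_j=(1-\mu_j)/h,\qquad E_j=\max_{i=1,2}|x_i^j-u_i(\mu_j)| .$$

**Lemma 7** *For sufficiently large $k$, the following hold on every segment $[z^j,z^{j+1}]$.*

*(a) $\|P_m-\Phi^m(P_0)\|\le1/(4k)$.*

*(b) If $P_m(z^j)\in[-\frac32,\frac12]^2$, then $\|P_m-P_m(z^j)\|\le2/k$.*

*Proof.* Let $i\ge3$. Both step types give $|\rho_i^j|\le Cx_i^js_i^j$. Hence

$$\frac{x_i^{j+1}}{x_i^j}+\frac{s_i^{j+1}}{s_i^j}=2+\frac{\rho_i^j}{x_i^js_i^j}\le C .$$

Both terms on the left are positive. Therefore any two points $z',z''$ of the segment satisfy

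$$x_i's_i''\le(C_0\zeta)^2. \tag{10}$$

In particular, $x_i-[\ell_i]_+=\min(x_i,s_i)\in[0,C_0\zeta]$. This gives $\|P_{l+1}-\Phi(P_l)\|\le2C_0\zeta$. Since $\Phi$ is $8$-Lipschitz,

$$\|P_m-\Phi^m(P_0)\|\le C_0\,8^m\zeta=C_0/k^2,$$

which proves (a).

Suppose that a coordinate of $P_m$ moved by $2/k$ from its value at $z^j$. Then some detector input $\ell_i=x_i-s_i$ would be at least $1/(2k)$ at one point of the segment and at most $-1/(2k)$ at another. For large $k$ this contradicts (10), which proves (b). □

**Lemma 8** *There is $C_1\ge1$ such that $\theta_j\le C_1(\|\hat x^{j+1}-\hat x^j\|+E_j)$ and*

$$E_{j+1}\le\begin{cases}C_1(E_j+\theta_j)^2&\text{for a step of type (N)},\\ C_1(E_j+\theta_j^2)&\text{for a step of type (P)}.\end{cases}$$

*Proof.* For $i=1,2$ we have $x_i^{j+1}-x_i^j=\rho_i^j/(2x_i^j)$. The numbers $x_i^j$, $u_i$ and $|u_i'|$ lie in $[1/C,C]$, and $|u_i''|\le C$.

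For type (N) this gives

$$x_i^{j+1}-x_i^j=\lambda'\,\big(u_i(\mu_{j+1})-x_i^j\big),$$

where $1/C\le\lambda'\le C$ and $|\lambda'-1|\le C|u_i(\mu_{j+1})-x_i^j|$. For type (P) it gives

$$x_i^{j+1}-x_i^j=-\theta_ju_i'(\mu_j)+O(E_j).$$

The estimates follow from the mean value theorem and Taylor's formula for $u_i$. □

The next lemma says that an iterate very close to the path can only take a short step. By Lemma 8, a short step ends very close to the path again.

**Lemma 9** *There is $C_2$ with the following property. For every $C_*$, if $k$ is sufficiently large in terms of $C_*,\varphi,v_1,v_2,R$, then*

$$t_j\le\tfrac14,\quad E_j\le C_*h^2\alpha^2\qquad\Longrightarrow\qquad\theta_j\le C_2h\alpha .$$

*Proof.* Write $P_0=\gamma(y)+w(1,1)$ along $[z^j,z^{j+1}]$, with initial values $y^j,w^j$. By (8) and (9),

$$\|P_0(z^j)-\gamma(1/2+t_j)\|\le C(1+C_*)\alpha^2 .$$

For large $k$, this gives $y^j\in[0.4,0.8]$ and $4^m|w^j|\le1/(4k)$. By Lemma 6, $\Phi^m(P_0(z^j))$ is within $1/(2k)$ of $\gamma(T^my^j)$. Lemma 7 then shows that, on the whole segment,

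$$\|\Phi^m(P_0)-\gamma(T^my^j)\|\le3/k . \tag{11}$$

Consider the box $|y-y^j|\le120\alpha$, $4^m|w|\le13/k$. For large $k$, Lemma 6 applies throughout it. As long as the segment stays in the box, Lemma 6 and (11) give

$$4^m|w|\le12/k,\qquad|T^my-T^my^j|\le27/k . \tag{12}$$

So the segment could first reach the boundary only at $|y-y^j|=120\alpha$. An interval of length $120\alpha<2^{-m}$ contains at most one turning point of $T^m$, and $T^m$ has slopes $\pm2^m$. The image of such an interval therefore has length at least $60/k$. By (12) it has length at most $54/k$, a contradiction.

Thus the segment stays in the box, and $\|\Delta P_0\|\le266\alpha$. By (9), $\|\hat x^{j+1}-\hat x^j\|\le Ch\alpha$. For large $k$ we also have $E_j\le h\alpha$. Lemma 8 gives the claim, with $C_2$ independent of $C_*$. □

**Theorem 2** *Let $\varphi$ be a $C^3$ AET function for which $\psi$ is not concave, and let $R\ge2$. There are $v_1>1>v_2$ and $c>0$ such that, for all sufficiently large $n$, some WLCP with a unit lower triangular Minkowski matrix of order $n$ and some $z^0\in\mathcal F^0$ have the following properties.*

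*(a) $x^0s^0/\omega=(v_1^2,v_2^2,1,\dots,1)$ and $\log B=O(n)$.*

*(b) The $\varphi$-path has length at least $c\,2^{n/2}$.*

*(c) Every $R$-tracking sequence needs at least $c\,2^{n/2}$ steps to reach $\mu\le1/2$.*

*If $\psi''(1)>0$, then $v_1,v_2$ may be chosen arbitrarily close to $1$, with constants depending on this choice.*

*Proof.* Put $C_3=C_1(1+C_2)^2$ and $C_*=C_1(C_3+C_2^2)\ge C_3$. Fix $k\ge C_*$ large enough for Lemmas 7 and 9. This choice does not depend on $m$. For odd $n$, add one more gate with input $0$.

(a) The first assertion holds by construction. Since $1/h$ and $1/\zeta$ are $2^{O(m)}$, so are the entries of $|M|$, $|q|$ and $1/\omega$. At both ends of the path, $\|P_0\|=2^{O(m)}$, every gate has $x_i\le[\ell_i]_++\zeta$, and $\|P_{l+1}\|\le8\|P_l\|+O(1)$. Hence $\bar x$ and $B$ are $2^{O(n)}$.

(b) On the path, (8), Lemma 6 and the estimate in Lemma 7(a) give

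$$P_m=\gamma(T^m(1/2+t))+O(1/k)\qquad(0\le t\le1/4).$$

So, with $k$ large, the variable of the detector with input $F_m+2$ passes $2^{m-2}$ times between values below $5/4$ and above $7/4$.

(c) We show by induction that, until $t_j$ first exceeds $1/4$, we have $E_j\le C_*h^2\alpha^2$. We also show that $E_j\le C_3h^2\alpha^2$ if $j=0$ or the preceding step has type (N).

Initially $E_0=0$. Suppose that the assertions hold at $j$ and that $t_j\le1/4$. Then $E_j\le h\alpha$, and Lemma 9 gives $\theta_j\le C_2h\alpha$. If the step has type (N), Lemma 8 gives $E_{j+1}\le C_3h^2\alpha^2$. Otherwise it is the first step or follows one of type (N), and Lemma 8 gives $E_{j+1}\le C_*h^2\alpha^2$.

Each of these steps increases $t_j$ by at most $C_2\alpha$. Reaching $\mu\le1/2$ requires passing $t=1/4$. This takes at least $k2^m/(4C_2)$ steps, and $m=n/2-O(1)$.

Finally, if $\psi''(1)>0$, then $\beta>0$ for all $v_1>1>v_2$ sufficiently close to $1$. □

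By Theorem 1, the same instances are solved from the same starting points in $O(n^2+\log\log(1/\varepsilon))$ iterations along the $\sqrt t$-path.

**Corollary 1** *Theorem 2 remains true with "unit lower triangular" replaced by "lower triangular and positive definite". In particular, it applies to the path (2) for monotone WLCPs.*

*Proof.* Let $\Lambda=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n)$. As $\epsilon\to0$ we have $\Lambda^{1/2}M\Lambda^{-1/2}\to I$. So $\Lambda M+M^T\Lambda$ is positive definite for small $\epsilon>0$. Replacing $(M,q,\omega,s)$ by $(\Lambda M,\Lambda q,\Lambda\omega,\Lambda s)$ preserves $B$, the length of the path, and the conditions of Definition 2. □

## 7 Conclusion

For Minkowski matrices and positive weights, the path of a $C^3$ AET function can always be followed in polynomially many steps, in the sense of Definition 2, exactly when $\varphi(t^2)$ is concave. The usual path (2) fails this test. The condition $x^0s^0\ge\omega$ of [4] restores a polynomial bound that is independent of the handicap. Interpolating the square roots of the weights gives the same bound without that condition.

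The upper bound relies on the nonnegativity of $K_z$, and we do not claim it for general sufficient matrices. We also do not know whether the factor $n$ in Theorem 1 can be reduced.
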